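# No Regularizer Makes Follow the Regularized Leader Converge in Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow the regularized leader (FTRL) is a standard template for online learning and for learning in games. Anagnostides, Panageas, Patris, and Sandholm recently constructed a smooth, non-analytic objective on which continuous-time Euclidean FTRL never approaches a Karush-Kuhn-Tucker (KKT) point. We show that this failure already occurs for *quadratic* objectives, and that *no regularizer* prevents it. We give a one-parameter family of quadratics on the density matrices of a fixed size, such that every version of FTRL eventually keeps a constant KKT gap on some member. The result covers steep regularizers, continuous and discrete time, all initializations, and learning rates that decay like $t^{-\alpha}$ for a prescribed $\alpha<1$. In particular, matrix multiplicative weights can stay away from all Nash equilibria of a two-player quantum common-interest game. We also construct cubic counterexamples on powers of every compact convex semialgebraic set that is not a polytope. Together with the known positive result, this characterizes polytopes as the only such strategy sets on which FTRL is guaranteed to converge.

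## 1 Introduction

*Follow the regularized leader* (FTRL) plays a regularized best response to the sum of the gradients observed so far (Shalev-Shwartz, 2012). Different regularizers give lazy gradient ascent, multiplicative weights, and the matrix multiplicative weights method used in semidefinite programming (Arora and Kale, 2007). When the gradients come from a fixed objective, as in a potential game, one hopes that the iterates approach first-order stationary points.

Anagnostides, Panageas, Patris, and Sandholm (2026a) showed that they need not. They constructed a $C^\infty$ objective on a box for which continuous-time FTRL with Euclidean regularization has a KKT gap bounded away from zero. Their example uses an infinitely flat function, and it needs some coordinates to stay exactly on the boundary. They point out that steep regularizers call for new ideas. They also prove that Euclidean FTRL converges when the objective is analytic and the domain is a polytope. This leaves a natural question:

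> *For polynomial objectives, can a suitable regularizer and learning rate make FTRL approach stationary points on every convex domain?*

We answer this question in the negative, already in degree two.

### 1.1 Our results

Let $\mathcal D_n$ be the set of $n\times n$ positive semidefinite matrices of trace one, either real symmetric or complex Hermitian. By a *regularizer* we mean a continuous strongly convex function on the domain, or a self-concordant barrier for it.

**Theorem 1.1.** *Fix $\alpha\in[0,1)$ and $n\ge72$. There are a constant $\gamma>0$ and quadratic objectives $(\Phi_c)_{c\in[-1,2]}$ on $\mathcal D_n$, differing only in an affine term, with the following property. Take any regularizer, any initialization, and any learning rate with $1/\eta(t)=O((1+t)^\alpha)$, in continuous or discrete time. Then, for all $c$ in some nonempty open interval, FTRL on $\Phi_c$ satisfies*
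$$\liminf_{t\to\infty}\ \mathsf{KKTGap}(x(t))\ge\gamma .$$
*If the learning rate is constant, then also $\inf_{t\ge0}\mathsf{KKTGap}(x(t))>0$. The same statement holds on a compact convex subset of $\mathbb R^{19}$.*

This strengthens the main theorem of Anagnostides et al. (2026a) from smooth to quadratic objectives, and from one algorithm to the whole FTRL family. Three features of the statement cannot be avoided.

- The degree cannot be lowered, since the gap is $O(t^{\alpha-1})$ on a linear objective.
- The domain cannot be a polytope, by their positive theorem.
- The parameter $c$ must depend on the algorithm. If the regularizer is minimized at a maximizer of the objective, then FTRL with zero initialization stays at that maximizer.

The proof uses only two properties of FTRL. Each iterate nearly maximizes the cumulative gradient, and each iterate depends continuously on the objective. The bound on the limit inferior holds for every algorithm with these properties (Definition 2.2).

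**Proof overview.** Our objective couples a planar unit vector $z_1$ to a planar vector $z_2$ whose length decays like $t^{-\sigma}$, with $\sigma$ small. The force on $z_1$ tends to zero. Its integral, however, grows like $t^{1-\sigma}$, which dominates any regularization of order $t^\alpha$.

The shape of the domain keeps the two vectors nearly parallel, while the objective tries to turn them in opposite directions. The instantaneous torques cancel. The accumulated torques do not, because $z_2$ was longer in the past. The common direction therefore rotates forever, at a speed bounded below in logarithmic time (Section 3).

As a result, the running average of $z_1$ is shorter than $z_1$ by a fixed amount. We turn this into a KKT gap with an idea of Anagnostides et al. (2026a): add directions that are profitable for the current gradient but unprofitable for the cumulative one.

It remains to lead an unknown algorithm into this regime. We add a coordinate $u\in[0,1]$ with two stable endpoints and a threshold $c$ between them. By continuity, some thresholds make the algorithm hesitate for an arbitrarily long time. During that time the other coordinates accumulate the large initial gradient that the rotation requires (Section 4).

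**A characterization of polytopes.** With one more degree, any curved set can replace the density matrices.

**Theorem 1.2.** *For every $\alpha\in[0,1)$ there is an integer $n_0$ with the following property. If $K$ is a nonempty compact convex semialgebraic set that is not a polytope, and $n\ge n_0$, then the conclusion of Theorem 1.1 holds on $K^n$ with cubic objectives.*

Thus, for semialgebraic $K$, continuous-time Euclidean FTRL converges to a KKT point for all polynomials on all powers of $K$ *if and only if* $K$ is a polytope. The "if" direction is due to Anagnostides et al. (2026a). Both theorems carry over to common-interest games (Corollary 5.2).

### 1.2 Further related work

**Learning in potential games.** Anagnostides et al. (2026b) proved exponential lower bounds in finite potential games, for permutation-invariant regularizers and learning rates $t^{-\alpha}$. Their Lemma 4.1 controls the regularizer through its range, as we do. T. Lin et al. (2026) showed that simultaneous regret matching can avoid Nash equilibria forever in a finite potential game. They too use a polynomial with motion at a shrinking scale, and extra players to set the initial scores. Their oscillation comes from the specific discrete update of regret matching. We borrow their device of copying players to realize a polynomial as a game.

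**Mirror descent near the boundary.** Bolte and Pauwels (2022) designed a Legendre regularizer for which mirror descent on a linear objective has several accumulation points, all of them optimal. Chen, Li, and So (2024) showed that Bregman methods can remain near a nonstationary point for any prescribed finite time. In our results the regularizer is arbitrary, and no accumulation point is stationary.

**Quantum games.** W. Lin et al. (2023) introduced quantum common-interest games and identified their equilibria with the KKT points of the best separable state problem. Our result limits what matrix multiplicative weights can guarantee in that setting.

**Obstructions for classes of algorithms.** Our condition on the iterates is a quantitative form of the mean-based property of Braverman et al. (2018). Obstructions for whole classes of dynamics are known in competitive games, where they come from sampling noise (Muthukumar et al., 2020), long memory (Cai et al., 2024), or the topology of the equilibrium set (Soleymani et al., 2026). Ours concerns exact gradients of a single objective.

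## 2 Preliminaries

We first fix the measure of stationarity, and then isolate the properties of FTRL that we need. Proofs omitted from Sections 2–4 are in Appendix A.

### 2.1 Deficit and KKT gap

Throughout, $\mathcal X$ is a nonempty compact convex subset of a Euclidean space. Objectives are polynomials and are to be maximized.

**Definition 2.1.** The *deficit* of $x\in\mathcal X$ against a vector $y$ is
$$\mathsf{Def}(y,x)=\max_{x'\in\mathcal X}\langle y,x'-x\rangle .$$
The *KKT gap* of $\Phi$ at $x$ is $\mathsf{KKTGap}(x)=\mathsf{Def}(\nabla\Phi(x),x)$.

The deficit is nonnegative and continuous. In $y$, it is positively homogeneous and $\operatorname{diam}(\mathcal X)$-Lipschitz. On a Cartesian product it is the sum of the deficits of the factors.

### 2.2 Follow the regularized leader and approximate leaders

For a regularizer $h$, let $Q(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$. Given an initialization $y_0$ and a continuous learning rate $\eta:[0,\infty)\to(0,\infty)$, continuous-time FTRL is
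$$x(t)=Q\big(\eta(t)(y_0+y(t))\big),\qquad y(t)=\int_0^t\nabla\Phi(x(t'))\,dt' . \tag{1}$$
We call $y(t)$ the *score*. Discrete-time FTRL is obtained by replacing $t$ with $\lfloor t\rfloor$ in the argument of $Q$. On $\mathcal D_n$, the choice $h(X)=\operatorname{tr}(X\log X)$ gives matrix multiplicative weights.

A *pencil* is a family $\Phi_c=\Phi_0-cf$, with $c\in[-1,2]$ and $f$ affine.

**Definition 2.2.** A family of measurable curves $x_c:[0,\infty)\to\mathcal X$, with scores $y_c(t)=\int_0^t\nabla\Phi_c(x_c)$, is *$\alpha$-admissible* if

1. there is $R>0$ such that $\mathsf{Def}(y_c(t),x_c(t))\le R(1+t)^\alpha$ for all $c$ and $t$;
2. the map $c\mapsto x_c(t)$ is continuous for every $t$.

The pencil is *$\alpha$-hard* if there is $\gamma>0$ such that every $\alpha$-admissible family satisfies $\liminf_t\mathsf{KKTGap}(x_c(t))\ge\gamma$ for all $c$ in some nonempty open interval.

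**Lemma 2.3.** *If $1/\eta(t)=O((1+t)^\alpha)$, then the FTRL trajectories on a pencil are $\alpha$-admissible, in continuous and in discrete time. If $\eta$ is constant and the KKT gap of a trajectory has positive limit inferior, then it has positive infimum.*

Hardness also passes to any domain that projects onto $\mathcal X$.

**Claim 2.4.** *If $\pi:\mathcal X'\to\mathcal X$ is affine and onto, and $(\Phi_c)$ is $\alpha$-hard on $\mathcal X$, then $(\Phi_c\circ\pi)$ is $\alpha$-hard on $\mathcal X'$.*

Indeed, let $\pi_0$ be the linear part of $\pi$. Gradients and scores on $\mathcal X'$ have the form $\pi_0^\top y$, and $\mathsf{Def}(\pi_0^\top y,x')=\mathsf{Def}(y,\pi x')$. So $\pi$ preserves both admissibility and the KKT gap.

## 3 An averaged flow without pointwise convergence

This section studies the differential equation that the normalized scores will follow. They will follow it only up to a small error, so we need a form of invariance that tolerates errors.

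### 3.1 Robustly invariant regions

Let $F$ be a continuous vector field on an open set $U$, and let $g_i$ be finitely many $C^1$ functions on $U$. We call $\mathcal T=\{g_i<0\text{ for all }i\}$ *robustly invariant* if its closure is a compact subset of $U$, and $\langle\nabla g_i,F\rangle<0$ at every point of $\overline{\mathcal T}$ where $g_i=0$. A *$\theta$-solution* is a Lipschitz curve $\xi$ with $\|\xi'-F(\xi)\|\le\theta$ almost everywhere.

**Lemma 3.1.** *If $\mathcal T$ is robustly invariant, there is $\theta>0$ such that every $\theta$-solution on $[s_0,s_1]$, with $s_0<s_1$, that lies in $\mathcal T$ on $[s_0,s_1)$ also lies in $\mathcal T$ at $s_1$.*

### 3.2 A rotating direction

Fix $\sigma\in(0,1/10]$, and put $\kappa=1+i$ and $\gamma=\sigma^2/4000$. For complex $S\ne0$ and $B$, write $\hat S=S/|S|$ and consider
$$S'=2\hat S-(1-\sigma)S-\sigma\bar\kappa B,\qquad B'=\hat S-B. \tag{2}$$
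Here $\hat S$ will be the direction played by the algorithm, and $B$ will be its running average.

**Lemma 3.2.** *Write $B/\hat S=b_1+ib_2$. The set*
$$\mathcal T=\{(S,B):\ 1<|S|<3,\ \ b_1>\tfrac12,\ \ b_2<-\tfrac{\sigma}{20},\ \ |B|<1-4\gamma\}$$
*is nonempty and robustly invariant for (2). In $\mathcal T$, the angular velocity of $S$ is at least $\sigma/6$.*

The inequality $|B|<1-4\gamma$ is the source of the KKT gap.

## 4 Main result: from the averaged flow to FTRL

We first build an objective that defeats every approximate leader once the score is large and points in the right direction. We then remove the assumption on the score.

**Definition 4.1.** Let $\beta\in(0,1)$. An objective $\Psi$ on $\mathcal X$ is a *$\beta$-trap* if there are a vector $k$ and constants $\delta,\gamma,T_0>0$ with the following property. Let $T\ge T_0$, let $x:[T,\infty)\to\mathcal X$ be measurable, and let $y(t)=y(T)+\int_T^t\nabla\Psi(x)$. If
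$$\|y(T)-Tk\|\le\delta T\qquad\text{and}\qquad\mathsf{Def}(y(t),x(t))\le t^\beta\ \text{ for all }t\ge T,$$
then $\mathsf{KKTGap}(x(t))\ge\gamma$ for all $t\ge T$.

**The quadratic potential.** Identify $\mathbb C$ with $\mathbb R^2$, and write $z\cdot z'=\operatorname{Re}(\bar zz')$. A unit vector $v\in\mathbb C^3$ generates a point of $\mathbb C^3\times\mathbb R^3=\mathbb R^9$ with coordinates
$$z_j=v_j^2\ \ (j=1,2,3),\qquad a=v_1\cdot v_2,\qquad p_2=|v_2|^2,\qquad p_3=|v_3|^2 .$$
Let $\mathcal X_0$ be the convex hull of these points. Each real coordinate is a quadratic form in $v\in\mathbb R^6$, so $\mathcal X_0$ is a linear image of the real set $\mathcal D_6$. With $\sigma,\kappa,\gamma$ as in Section 3.2 and a small $\varepsilon>0$, define
$$\Psi=\Big(1-\frac\sigma2\Big)a^2-p_2+\varepsilon\,z_1\cdot(\kappa z_2)+z_1\cdot z_3-(1-2\gamma)p_3 . \tag{3}$$
The first two terms make $|v_2|$ decay slowly. The third produces the rotation. The last two provide the deviation that the algorithm never takes.

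**Tracking the cumulative gradients.** Index the components of a score $y$ by the corresponding coordinates, and set
$$m=-y_{p_2},\qquad\tau=\frac{y_a}{2m},\qquad B=\frac{y_{z_2}}{\varepsilon\bar\kappa m},\qquad S=\frac{y_{z_1}}{\varepsilon m\tau^2}+\bar\kappa B. \tag{4}$$
These quantities nearly determine every point of small deficit.

**Lemma 4.2.** *Suppose that $m>0$, $0<\tau\le\varepsilon\le1/6$, $(S,B)\in\mathcal T$, and $|y_{z_3}|+y_{p_3}\le-\gamma m$. If $x\in\mathcal X_0$ and $\mathsf{Def}(y,x)\le\varepsilon^2m\tau^2$, then*
$$z_1=\hat S+O(\sqrt\varepsilon),\quad \frac{z_2}{\tau^2}=z_1+O(\varepsilon),\quad\frac a\tau=1+O(\varepsilon),\quad p_2=O(\varepsilon^2),\quad|z_3|\le p_3=O(\varepsilon^2\tau^2).$$
*The implied constants depend only on $\sigma$.*

Substituting these estimates into $\dot y=\nabla\Psi(x)$ shows that $(S,B)$ is an $O(\sqrt\varepsilon)$-solution of (2) in the time $\log m$. This leads to the following.

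**Proposition 4.3.** *Let $\beta\in(0,1)$ and $0<\sigma<\min\{1/10,1-\beta\}$. For small enough $\varepsilon$, the quadratic (3) is a $\beta$-trap on $\mathcal X_0$.*

**Initialization.** Now let $\Psi$ be any $\beta$-trap on a set $\mathcal X$, with vector $k$. On $[0,1]\times\mathcal X\times\mathcal X$, define the pencil
$$\Phi_c(u,x,x')=\Psi(x)+\Psi(x')+M\langle k,\ ux+(1-u)x'\rangle+N\Big(\frac{u^2}2-cu\Big). \tag{5}$$
While $u$ is undecided, the score of $x$ grows in a direction close to $k$. If $u$ then falls to $0$, this push disappears and $x$ is left in the trap. The copy $x'$ plays the same role when $u$ rises to $1$.

**Proposition 4.4.** *There are $M,N>0$ such that the pencil (5) is $\alpha$-hard for every $\alpha\in[0,\beta)$.*

*Proof of Theorem 1.1.* Choose $\beta\in(\alpha,1)$. Propositions 4.3 and 4.4 give an $\alpha$-hard pencil of quadratics on $[0,1]\times\mathcal X_0^2\subset\mathbb R^{19}$.

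For $n\ge72$, this set is an affine image of $\mathcal D_n$. First take real parts if the matrices are complex. Next keep the leading $72\times72$ block, and add the remaining trace to its first diagonal entry. Since $72=2\cdot6\cdot6$, partial traces then map $\mathcal D_{72}$ onto $\mathcal D_2\times\mathcal D_6\times\mathcal D_6$; tensor products show surjectivity. Finally, $\mathcal D_2$ maps onto $[0,1]$ and $\mathcal D_6$ maps onto $\mathcal X_0$.

Claim 2.4 and Lemma 2.3 complete the proof. ∎

## 5 Convergence characterizes polytopes

Anagnostides et al. (2026a, Theorem 5.1) proved that continuous-time Euclidean FTRL converges to a KKT point whenever the domain is a compact polytope and the objective is real analytic on a neighborhood of it. Our converse rests on a second trap.

**Proposition 5.1.** *For every $\beta\in(0,1)$ there is an integer $L$ with the following property. Every nonempty compact convex semialgebraic set $K$ that is not a polytope has an affine image $C\subset\mathbb R^2$ such that $C^3\times[0,1]^{L+2}$ carries a cubic $\beta$-trap.*

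The proof is in Appendix B. The set $C$ is approximately a parabola $p\ge a^2$ near one boundary point. A term $-\lambda(p-a^2)$ almost vanishes along that boundary, yet $\lambda$ controls how quickly $a$ responds to the gradient. We let $\lambda$ depend on other variables. They can then steer $a$ while feeling almost no force in return, which lets us simulate a planar flow with a limit cycle.

*Proof of Theorem 1.2.* Choose $\beta\in(\alpha,1)$, and apply Proposition 4.4 to the trap of Proposition 5.1. Both $C$ and $[0,1]$ are affine images of $K$. So the resulting domain is an affine image of $K^n$ for every $n\ge n_0=2L+11$. Now use Claim 2.4 and Lemma 2.3. ∎

In a game, define the *Nash gap* as the sum of the players' gains from best responses.

**Corollary 5.2.** *Fix a version of FTRL as in Theorem 1.1, used simultaneously by all players. In each of the following classes there is a common-interest game in which the Nash gap has positive limit inferior:*

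1. *two-player games with strategy sets $\mathcal D_n$, for any $n\ge72$, and payoff $\operatorname{tr}(H(X_1\otimes X_2))$;*
2. *games in which every player has strategy set $K$, as in Theorem 1.2, and the payoff is affine in each strategy.*

*Proof.* Let $\Phi$ have degree at most $d$ on a product of copies of the strategy set. There is a symmetric function of $d$ points of this product, affine in each point, that equals $d\,\Phi$ on the diagonal. Use it as the common payoff, with one player for each factor of each point.

On the diagonal, its gradient in each point is $\nabla\Phi$. By uniqueness, play consists of $d$ copies of the FTRL trajectory on $\Phi$, with the regularizers summed over the factors. The Nash gap is $d$ times the KKT gap of that trajectory.

Apply Theorem 1.1 with $d=2$ and Theorem 1.2 with $d=3$. In the first case, a biaffine function of two trace-one matrices has the stated form. ∎

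## 6 Conclusions

We showed that no choice of regularizer makes FTRL a reliable first-order method for quadratic objectives over density matrices. Among semialgebraic strategy sets, its convergence guarantee for polynomial potentials holds exactly for polytopes.

Our results are worst-case statements, and the interval of bad parameters may be very short. We do not know whether quadratics suffice on products of Euclidean balls. We also leave open learning rates such as $(\log t)/t$, and randomized algorithms, to which our continuity argument does not directly apply.

## A Omitted proofs

Differential identities along trajectories are understood to hold almost everywhere.

### Proof of Lemma 2.3

The map $Q$ is Lipschitz, and $\mathsf{Def}(y,Q(y))\le R_h$ for a constant $R_h$. For a continuous strongly convex $h$, the first fact is standard, and the second holds with $R_h=\max h-\min h$. A $\vartheta$-self-concordant barrier has its unit Dikin ellipsoids inside the domain, and satisfies $\langle\nabla h(x),x'-x\rangle\le\vartheta$ (Nesterov, 2004, Sections 4.1–4.2). It is therefore strongly convex on a bounded domain, and we may take $R_h=\vartheta$.

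It follows from (1) that
$$\mathsf{Def}(y(t),x(t))\le R_h/\eta(t)+\|y_0\|\operatorname{diam}\mathcal X .$$
In discrete time this holds at integer times, and $\|y(t)-y(\lfloor t\rfloor)\|$ is bounded uniformly in $t$ and $c$. This proves condition 1. Condition 2 follows from Grönwall's inequality in continuous time, and by induction in discrete time.

Now let $\eta$ be constant. If $x=Q(w)$ is a KKT point, then $Q(w+s\nabla\Phi(x))=x$ for all $s\ge0$, because $x$ also maximizes the added linear term. By uniqueness, a trajectory that reaches a KKT point stays there. Hence a trajectory whose gap has positive limit inferior has a positive gap at all times. On a bounded time interval the gap is continuous or takes finitely many values, so its infimum is positive. ∎

### Proof of Lemma 3.1

By compactness, choose $\theta$ so that $\langle\nabla g_i,F\rangle+\theta\|\nabla g_i\|<0$ on $\overline{\mathcal T}\cap\{g_i=0\}$ for every $i$. If $\xi(s_1)\notin\mathcal T$, then $g_i(\xi(s_1))=0$ for some $i$. By continuity, $g_i\circ\xi$ has negative derivative on an interval ending at $s_1$. It is then positive just before $s_1$, a contradiction. ∎

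### Proof of Lemma 3.2

The point $S=2$, $B=(3-i)/4$ lies in $\mathcal T$. Write $r=|S|$ and $b=b_1+ib_2$, and let $\omega$ be the angular velocity of $S$. Dividing (2) by $\hat S$ gives
$$r'=2-(1-\sigma)r-\sigma(b_1+b_2),\qquad\omega=\frac{\sigma(b_1-b_2)}r,\qquad b'=1-b-i\omega b .$$
On $\overline{\mathcal T}$ we have $\sigma/6\le\omega\le2\sigma$. We check the five parts of the boundary.

- If $r=1$, then $r'\ge1-2\sigma>0$.
- If $r=3$, then $r'\le-1+5\sigma<0$.
- If $b_1=1/2$, then $b_1'=1-b_1+\omega b_2\ge1/2-2\sigma>0$.
- If $b_2=-\sigma/20$, then $b_2'=-b_2-\omega b_1\le\sigma/20-\sigma/12<0$.
- If $|b|=1-4\gamma$, then $b_1/|b|\le\sqrt{1-b_2^2}\le1-5\gamma$, so $|b|'=b_1/|b|-|b|\le-\gamma$. ∎

### Proof of Lemma 4.2

Write $x$ as the expectation of the point generated by a random unit vector $v$. In particular $|z_1|\le1$, $|z_2|\le p_2$, and $|z_3|\le p_3$. Put
$$\Delta=\mathbb E\,|v_2/\tau-v_1|^2=\frac{p_2}{\tau^2}-\frac{2a}\tau+1-p_2-p_3 .$$
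Factoring the difference of squares and using Cauchy–Schwarz gives
$$|z_2/\tau^2-z_1|\le2\sqrt\Delta+\Delta,\qquad|a/\tau-(1-p_2-p_3)|\le\sqrt\Delta . \tag{6}$$
The hypothesis gives $y_{z_3}\cdot z_3+y_{p_3}p_3\le-\gamma mp_3$. Hence, by (4),
$$\frac{\langle y,x\rangle}{m\tau^2}\le1-p_2-p_3-\Delta+\varepsilon S\cdot z_1+\varepsilon(\bar\kappa B)\cdot\Big(\frac{z_2}{\tau^2}-z_1\Big)-\frac{\gamma p_3}{\tau^2}, \tag{7}$$
with equality when $p_3=0$.

Choose $\nu\in\mathbb C$ with $\nu^2=\hat S$. At the point generated by $(\nu,\tau\nu,0)/\sqrt{1+\tau^2}$, both sides of (7) equal
$$\frac{1+\varepsilon|S|}{1+\tau^2}\ge1+\varepsilon|S|-2\varepsilon^2 .$$
Compare $x$ with this point, and use the deficit bound, (6), and $|\bar\kappa B|\le\sqrt2$. We obtain
$$p_2+p_3+\Delta+\frac{\gamma p_3}{\tau^2}+\varepsilon(|S|-S\cdot z_1)\le3\varepsilon^2+\sqrt2\,\varepsilon(2\sqrt\Delta+\Delta)\le11\varepsilon^2+\frac\Delta2 .$$
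The last step uses $2\sqrt2\,\varepsilon\sqrt\Delta\le\Delta/4+8\varepsilon^2$ and $\sqrt2\,\varepsilon\le1/4$.

All terms on the left are nonnegative. So $p_2$, $\Delta$, and $p_3/\tau^2$ are $O(\varepsilon^2)$. Since $|S|\ge1$, we also get $|z_1-\hat S|^2\le2(1-\hat S\cdot z_1)\le22\varepsilon$. The remaining estimates follow from (6). ∎

### Proof of Proposition 4.3

The equation $\dot y=\nabla\Psi(x)$ reads
$$\dot m=1,\quad\dot y_a=(2-\sigma)a,\quad\dot y_{z_1}=\varepsilon\kappa z_2+z_3,\quad\dot y_{z_2}=\varepsilon\bar\kappa z_1,\quad\dot y_{z_3}=z_1,\quad\dot y_{p_3}=-(1-2\gamma).$$
In particular,
$$J=|y_{z_3}-mB|+|y_{p_3}+(1-2\gamma)m|$$
is constant in time.

*The initial score.* Choose $k$ so that the score $y=k$ has $m=1$, $\tau=\varepsilon/2$, $(S,B)\in\mathcal T$, and $J=0$. The quantities $\tau,S,B,J/m$ are continuous near $k$ and invariant under positive scaling. For small $\delta$, the condition $\|y(T)-Tk\|\le\delta T$ therefore gives, at time $T$,
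$$m\ge T/2,\qquad J\le\gamma m,\qquad\varepsilon/4<\tau<\varepsilon,\qquad(S,B)\in\mathcal T .$$
Consequently $m\ge t/2$ and $J\le\gamma m$ for all $t\ge T$. If $T_0$ is large, the following conditions hold at time $T$:
$$(S,B)\in\mathcal T,\qquad0<\tau<\varepsilon,\qquad2m^{\beta-1}<\varepsilon^2\tau^2 . \tag{8}$$

*Invariance.* Whenever (8) holds, we have
$$|y_{z_3}|+y_{p_3}\le m|B|-(1-2\gamma)m+J\le-\gamma m,$$
and the deficit is at most $t^\beta\le2m^\beta<\varepsilon^2m\tau^2$. So Lemma 4.2 applies.

Let a prime denote differentiation in $\log m$, and put $A=y_{z_1}/(\varepsilon m\tau^2)=S-\bar\kappa B$. Then $|A|\le5$, and
$$\begin{aligned}
\tau'/\tau&=(1-\sigma/2)\,a/\tau-1=-\sigma/2+O(\varepsilon),\\
A'&=\frac{\kappa z_2}{\tau^2}+\frac{z_3}{\varepsilon\tau^2}-\Big(1+\frac{2\tau'}\tau\Big)A=\kappa z_1-(1-\sigma)A+O(\varepsilon),\\
B'&=z_1-B .
\end{aligned}$$
Since $\kappa+\bar\kappa=2$, it follows that
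$$S'=2z_1-(1-\sigma)S-\sigma\bar\kappa B+O(\varepsilon).$$
As $z_1=\hat S+O(\sqrt\varepsilon)$, the pair $(S,B)$ is an $O(\sqrt\varepsilon)$-solution of (2).

For small $\varepsilon$, both $\tau$ and $m^{\beta-1}/\tau^2$ decrease, the latter because $\sigma<1-\beta$. So the last two conditions in (8) cannot fail at a first failure time. By Lemmas 3.1 and 3.2, neither can the first. Thus (8) holds for all $t\ge T$.

*The gap.* Let $x^*$ be generated by $(0,0,\nu)$, where $\nu^2=\hat S$. By Lemma 4.2,
$$\langle\nabla\Psi(x),x^*\rangle=z_1\cdot\hat S-1+2\gamma=2\gamma+O(\sqrt\varepsilon),$$
while
$$\langle\nabla\Psi(x),x\rangle=(2-\sigma)a^2-p_2+2\varepsilon z_1\cdot(\kappa z_2)+2z_1\cdot z_3-(1-2\gamma)p_3=O(\varepsilon^2).$$
For small $\varepsilon$, the KKT gap is therefore at least $\gamma$. ∎

### Proof of Proposition 4.4

Let $k,\delta,\gamma,T_0$ be the data of the trap, and put
$$G=\max_{\mathcal X}\|\nabla\Psi\|,\qquad M=4\max\{1,G/\delta\},\qquad N=1+8M\|k\|\operatorname{diam}\mathcal X .$$
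Fix an $\alpha$-admissible family, and write $\rho(t)=R(1+t)^\alpha$. The score $w=w_c$ of the coordinate $u$ satisfies
$$|\dot w-N(u-c)|\le N/8,\qquad\text{and}\qquad u\le\rho/|w|\ \text{ whenever }w<0 . \tag{9}$$
The second inequality is the deficit bound on $[0,1]$.

Choose $t_0$ so that $9\dot\rho<N/4$ on $[t_0,\infty)$. Say that $c$ *falls* if $w_c(t)\le-9\rho(t)$ for some $t\ge t_0$, and let $t_c$ be the first such time. Say that $c$ *rises* if $w_c(t)\ge9\rho(t)$ for some $t\ge t_0$.

*Step 1: a fall is permanent.* Suppose that $c\ge1/2$ falls. As long as $w<-8\rho$, (9) gives $u\le1/8$ and $\dot w\le-N/4$, so $w+9\rho$ strictly decreases. Hence $w$ never returns to $-8\rho$ after $t_c$, and
$$w(t)\le-9\rho(t_c)-\frac N4(t-t_c)<-9\rho(t)\qquad\text{for all }t>t_c . \tag{10}$$

The substitution $(u,x,x',c)\mapsto(1-u,x',x,1-c)$ preserves (5) up to an additive constant, and it changes the sign of $w$. So a rise is permanent when $c\le1/2$. In particular, $c=1/2$ cannot both fall and rise. By this symmetry, we may assume that it does not fall.

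*Step 2: some parameters fall arbitrarily late.* By condition 2 and dominated convergence, $w_c$ depends continuously on $c$, uniformly on bounded time intervals. The strict inequality in (10) then shows that the falling parameters form a relatively open subset of $[1/2,2]$. This subset contains $2$, because then $\dot w\le-7N/8$.

Let $c_*<2$ be the largest parameter in $[1/2,2]$ that does not fall. Every $c\in(c_*,2]$ falls. Since $w_{c_*}>-9\rho$ on $[t_0,\infty)$, continuity gives $t_c\to\infty$ as $c\downarrow c_*$.

*Step 3: a late fall loads the trap.* Take $c>c_*$ close enough to $c_*$ that $t_c$ is large. Then $w(t_c)=-9\rho(t_c)$. Integrating (9) gives
$$\int_0^{t_c}u\ \ge\ \frac38t_c-\frac{9\rho(t_c)}N\ \ge\ \frac{t_c}4 .$$
Put $T=M\int_0^{t_c}u$, so that $T\ge Mt_c/4\ge t_c\ge T_0$. The score $y$ of the block $x$ obeys $\dot y=\nabla\Psi(x)+Muk$. Therefore
$$\|y(t_c)-Tk\|\le Gt_c\le\delta T .$$

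*Step 4: the remaining push is negligible.* For $t\ge t_c$, (9) and (10) give
$$u(t)\le\frac{\rho(t)}{9R+N(t-t_c)/4}.$$
Hence $u(t)\to0$, and $\int_{t_c}^tu=O(t^\alpha\log t)$ uniformly in $c$. Define
$$\tilde y(t)=y(t)-Mk\int_{t_c}^tu=y(t_c)+\int_{t_c}^t\nabla\Psi(x).$$
Since the deficit is Lipschitz in the score, $\mathsf{Def}(\tilde y(t),x(t))=O(t^\alpha\log t)$. If $t_c$ is large, this is at most $t^\beta\le(t-t_c+T)^\beta$ for all $t\ge t_c$.

After shifting time by $T-t_c$, the pair $(\tilde y,x)$ satisfies Definition 4.1. Thus $\mathsf{Def}(\nabla\Psi(x(t)),x(t))\ge\gamma$ for all $t\ge t_c$. The KKT gap of $\Phi_c$ is then at least
$$\gamma-M\|k\|\operatorname{diam}(\mathcal X)\,u(t),$$
which tends to $\gamma$. This holds for all $c$ in an open interval with left endpoint $c_*$. ∎

## B Convergence characterizes polytopes

We prove Proposition 5.1 after two preparatory lemmas. The first finds an approximate parabola in a projection of $K$.

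**Lemma B.1.** *A nonempty compact convex semialgebraic set $K$ that is not a polytope has an affine image $C\subset\mathbb R^2$ with the following property. For every accuracy $\theta>0$ there is $\varepsilon_1>0$ such that, if $(a,p)\in C$, $0<\tau\le\varepsilon_1$, and $\mathsf{Def}((2\tau,-1),(a,p))\le\varepsilon_1\tau^2$, then $|a/\tau-1|\le\theta$ and $|p/\tau^2-1|\le\theta$.*

*Proof.* The support function $\varphi$ of $K$ is convex and semialgebraic. By smooth cell decomposition (van den Dries, 1998, Chapter 7), it is $C^2$ on each of finitely many connected open sets whose union is dense.

Suppose that its Hessian vanishes on all of them. On the $i$th set, $\nabla\varphi$ is then a constant $x_i\in K$, and $\varphi=\langle\cdot,x_i\rangle$ there. By density, $\varphi=\max_i\langle\cdot,x_i\rangle$ everywhere. So $K$ is a polytope, a contradiction.

Hence there are vectors $y_*,x_*,\xi$ with
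$$\varphi(y_*+\tau\xi)=\varphi(y_*)+\tau\langle\xi,x_*\rangle+\tau^2+o(\tau^2).$$
Let $C$ be the image of $K$ under $a=\langle\xi,x-x_*\rangle/2$ and $p=\varphi(y_*)-\langle y_*,x\rangle$. Then $\max_C(2\tau a-p)=\tau^2+o(\tau^2)$.

Consider any sequence with $\tau\downarrow0$ and deficit $o(\tau^2)$, and put $\tilde a=a/\tau$ and $\tilde p=p/\tau^2$. We have $2\tilde a-\tilde p\to1$. For each fixed $\mu>0$, we also have $2\mu\tilde a-\tilde p\le\mu^2+o(1)$. Subtracting gives $2(\mu-1)\tilde a\le\mu^2-1+o(1)$. Letting $\mu$ approach $1$ from both sides yields $\tilde a\to1$, and then $\tilde p\to1$. This proves the lemma. ∎

The second lemma is the classical approximation theorem for threshold units (Hornik et al., 1989), in a form that allows ties and small deficits.

**Lemma B.2.** *Let $\Omega\subset\mathbb R^2$ be compact, let $f:\Omega\to\mathbb R^d$ be continuous, and let $\theta>0$. There are an integer $L$, affine maps $\ell:\mathbb R^2\to\mathbb R^L$ and $\hat f:\mathbb R^L\to\mathbb R^d$, and $\theta'>0$ such that*
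$$Z\in\Omega,\quad\zeta\in[0,1]^L,\quad\mathsf{Def}(\ell(Z),\zeta)\le\theta'\quad\Longrightarrow\quad\|\hat f(\zeta)-f(Z)\|<\theta .$$

*Proof.* It suffices to obtain the implication for deficit zero. The deficit is then positive on the compact set of pairs $(Z,\zeta)$ with error at least $\theta$, and this supplies $\theta'$.

The functions for which this can be done for every $\theta$ are closed under sums and uniform limits. By Stone–Weierstrass, sums of exponentials of linear forms, with vector coefficients, are dense. So it suffices to treat $f(Z)=g(\langle\xi,Z\rangle)$ with $g$ continuous.

Take a fine grid $t_0<\dots<t_L$ with $\langle\xi,\Omega\rangle\subset[t_1,t_L)$, and set
$$\ell_i(Z)=\langle\xi,Z\rangle-t_i,\qquad\hat f(\zeta)=g(t_0)+\sum_{i=1}^L\zeta_i\big(g(t_i)-g(t_{i-1})\big).$$
If $t_i\le\langle\xi,Z\rangle<t_{i+1}$ and the deficit is zero, then $\zeta_j=1$ for $j<i$ and $\zeta_j=0$ for $j>i$. So $\hat f(\zeta)$ lies on the segment from $g(t_{i-1})$ to $g(t_i)$. Uniform continuity finishes the proof. ∎

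### Proof of Proposition 5.1

*Step 1: a model flow.* Let $o=(4,4)$, let $\Omega$ be the closed disc of radius $3$ about $o$, and let $\mathcal A=\{W:1\le\|W-o\|\le2\}$. Write $\xi=W-o$, and let $\xi^\perp$ be its counterclockwise rotation by a right angle. Let $F(W)$ be a positive constant multiple of $\xi^\perp+(2-\|\xi\|^2)\xi$, small enough that $\|F\|\le1/2$ on $\Omega$. This field has a positive angular component on $\mathcal A$, and it points strictly into $\mathcal A$ on both boundary circles.

For $j=1,2$ and $W\in\Omega$, put
$$\lambda_j(W)=\frac{W_j}{W_j-F_j(W)}\in[2/3,2],\qquad V_j(W,r)=W_j\Big(1-\frac1{r_j}\Big).$$
Then $V(W,\lambda(W))=F(W)$. Choose $\delta_1\in(0,1/12)$ so that $V(W,r)$ retains both properties of $F$ whenever $\|r-\lambda(W)\|\le2\delta_1$. Choose $\delta_2\in(0,1/4)$ so that $\|\lambda(Z)-\lambda(W)\|\le\delta_1$ whenever $W\in\mathcal A$ and $\|Z-W\|\le\delta_2$. Consider the system
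$$W'=\sigma V(W,r),\qquad Z'=(1-\sigma)(W-Z),\qquad r'=\lambda(Z)-r \tag{11}$$
and the region
$$\mathcal T'=\{W\in\operatorname{int}\mathcal A,\ \ \|Z-W\|<\delta_2,\ \ \|r-\lambda(W)\|<2\delta_1\}.$$
In this region $r_j\ge1/2$ and $2\le W_j\le6$.

At their thresholds, the last two norms have derivatives at most $-\delta_2+O(\sigma)$ and $-\delta_1+O(\sigma)$, respectively. So we can fix $\sigma\in(0,1-\beta)$ small enough that $\mathcal T'$ is robustly invariant. Let $\theta\le1$ be a tolerance given by Lemma 3.1.

*Step 2: dwell times.* This step adapts the dwell-time idea of Anagnostides et al. (2026a) to logarithmic time. Shrink $\theta$ so that, along $\theta$-solutions in $\mathcal T'$, the angular velocity of $W-o$ lies between two positive constants.

When the angle of $W-o$ is within $\pi/3$ of $0$, we have $Z_1\ge17/4$. When it is within $\pi/3$ of $\pi$, we have $Z_1\le15/4$. Hence there are $P,P_0>0$ such that, in every interval of length $P$, such a solution spends time at least $P_0$ in each of these two half-planes.

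Put $\Lambda=5e^P/P_0$. Choose continuous $q_1,q_2:\Omega\to\mathbb R$ such that $\max\{q_1,q_2\}=2$ everywhere, $q_1\le-\Lambda-1$ on the first half-plane, and $q_2\le-\Lambda-1$ on the second.

Apply Lemma B.2 to $(\lambda_1,\lambda_2,q_1,q_2)$ with accuracy $\theta/2$. It gives $L,\ell,\theta'$ and affine functions $\hat\lambda_1,\hat\lambda_2,\hat q_1,\hat q_2$. None of these depends on $K$. From now on, implied constants depend only on the objects chosen so far.

*Step 3: the cubic potential.* Take $C$ from Lemma B.1. Use coordinates $(a_j,p_j)\in C$ for $j=0,1,2$, together with $\zeta\in[0,1]^L$ and $u_1,u_2\in[0,1]$. Set $\hat\lambda_0\equiv1$, and let $\tilde\ell$ be the linear map with $\tilde\ell(1,W_1,W_2)=\ell(W)$. For small $\varepsilon>0$, define
$$\Psi=-\sum_{j=0}^2\Big[\hat\lambda_j(\zeta)(p_j-a_j^2)+\frac\sigma2a_j^2\Big]+\varepsilon\langle\zeta,\tilde\ell(p_0,p_1,p_2)\rangle+\sum_{j=1}^2u_j\hat q_j(\zeta).$$
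Normalize the scores by
$$r_j=-\frac{y_{p_j}}t,\qquad\tau_j=\frac{y_{a_j}}{2tr_j},\qquad W_j=\frac{\tau_j^2}{\tau_0^2},\qquad g=\frac{(1-\sigma)y_\zeta}{\varepsilon t\tau_0^2},\qquad\chi_j=\frac{y_{u_j}}t ,$$
and write $r=(r_1,r_2)$ and $W=(W_1,W_2)$. These are all functions of $y/t$. A prime now denotes differentiation in $s=\log t$. Define $Z$ by $Z'=(1-\sigma)(W-Z)$, with $Z=W$ at time $T$.

Let $\varepsilon_1\le\varepsilon^2$ be given by Lemma B.1 for accuracy $\varepsilon^2$. We shall maintain the conditions
$$\begin{gathered}(W,Z,r)\in\mathcal T',\qquad\|g-\ell(Z)\|<\sqrt\varepsilon,\qquad\chi_1,\chi_2<-1,\\ \tau_0,\tau_1,\tau_2>0,\qquad\tau_0<\varepsilon_1/3,\qquad2t^{\beta-1}<\varepsilon_1\tau_0^2 .\end{gathered}\tag{12}$$
Choose $k$ so that $y/t=k$ gives
$$r_0=1,\quad\tau_0=\varepsilon_1/6,\quad\tau_1,\tau_2>0,\quad W\in\operatorname{int}\mathcal A,\quad r=\lambda(W),\quad g=\ell(W),\quad\chi_j=-6e^P .$$
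For small $\delta\le\varepsilon$ and large $T_0$, conditions (12) hold at time $T$, with $\chi_j\le-5e^P$. Since $\partial_{p_0}\Psi=-1+O(\varepsilon)$ everywhere, $r_0=1+O(\varepsilon)$ for all $t\ge T$.

*Step 4: invariance.* Suppose that (12) holds from time $T$ up to the current time. The score of the $j$th copy of $C$ is $tr_j(2\tau_j,-1)$, and its deficit is at most $t^\beta\le\varepsilon_1tr_j\tau_j^2$. Also $\tau_j\le\sqrt6\,\tau_0<\varepsilon_1$. So Lemma B.1 gives
$$a_j=\tau_j(1+O(\varepsilon^2)),\qquad p_j=\tau_j^2(1+O(\varepsilon^2)).$$
For small $\varepsilon$, the deficit bounds on the other factors give
$$u_j\le t^{\beta-1}\le\varepsilon^2\tau_0^2,\qquad\mathsf{Def}(\ell(Z),\zeta)\le\mathsf{Def}(g,\zeta)+\sqrt{L\varepsilon}\le\varepsilon+\sqrt{L\varepsilon}\le\theta' .$$
Hence $(\hat\lambda_1,\hat\lambda_2,\hat q_1,\hat q_2)(\zeta)$ is within $\theta/2$ of $(\lambda_1,\lambda_2,q_1,q_2)(Z)$. Moreover,
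$$\partial_{a_j}\Psi=(2\hat\lambda_j-\sigma)a_j,\qquad\partial_{p_j}\Psi=-\hat\lambda_j+O(\varepsilon),\qquad\nabla_\zeta\Psi=\varepsilon\tau_0^2\big(\ell(W)+O(\varepsilon)\big).$$
The last identity uses that $p_j-a_j^2$ and $u_j$ are $O(\varepsilon^2\tau_0^2)$. Differentiating the normalized scores, we get
$$r_j\tau_j'=\tfrac12\partial_{a_j}\Psi+\tau_j\partial_{p_j}\Psi=\tau_j\big(-\sigma/2+O(\varepsilon)\big),\qquad r_j'=\hat\lambda_j(\zeta)-r_j+O(\varepsilon),$$
and consequently
$$W'=\sigma V(W,r)+O(\varepsilon),\qquad(g-\ell(Z))'=-(1-\sigma)(g-\ell(Z))+O(\varepsilon).$$

For small $\varepsilon$, no condition in (12) can fail at a first failure time.

- Both $\tau_0$ and $t^{\beta-1}/\tau_0^2$ decrease, since $\sigma<1-\beta$. Together with $W_j\ge2$, this preserves the second line of (12).
- The triple $(W,Z,r)$ is a $\theta$-solution of (11), so it stays in $\mathcal T'$.
- The norm $\|g-\ell(Z)\|$ decreases whenever it exceeds $\sqrt\varepsilon/2$.
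- We have $\chi_j'=\hat q_j(\zeta)-\chi_j$ and $\hat q_j\le3$. For $s\le\log T+P$, this gives $\chi_j\le-5+3=-2$. For later $s$, we have $\chi_j(s-P)<0$, so Step 2 gives
$$\chi_j(s)\le\int_{s-P}^se^{s'-s}\hat q_j\,ds'\le3-\Lambda P_0e^{-P}=-2 .$$

Thus (12) holds for all $t\ge T$. At each such time, some $j$ has $\hat q_j(\zeta)\ge1$, while $u_j\le1/2$. Raising $u_j$ to $1$ shows that the KKT gap is at least $1/2$. Hence $\Psi$ is a $\beta$-trap. ∎
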